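# Optimal Mixing from Small Pieces: Entropy Factorization on Bounded-Degree Minor-Free Graphs, and Property A

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liu and Vigoda derived approximate tensorization of entropy from spectral independence. Their hypothesis concerns the whole graph, and their constant is exponential in the spectral independence. We ask how much of this is forced by the graph.

Consider a totally-connected pairwise spin system, with positive conditional marginals at least $b$, on a graph of maximum degree $\Delta$ that excludes a fixed minor. We prove that if variance tensorizes with constant $C$ under all pinnings, then entropy tensorizes with constant $\widetilde O(\Delta^5C^3/b^2)$. The previous size-independent bound was exponential in $C$. Moreover, it suffices to check the hypothesis on vertex sets of diameter $O(\Delta^2\sqrt C)$.

We then determine the bounded-degree graph families on which spectral independence can be checked on sets of bounded diameter, for all totally-connected, marginally bounded systems of bounded range. They are exactly the families with Yu's Property A. As an application, on bounded-degree minor-free graphs of large constant girth, the Glauber dynamics mixes in $O(n\log n)$ steps for the hard-core model with fugacity below $e^2$, and for Ising models with bounded fields below the Kesten–Stigum threshold.

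**Key words.** Glauber dynamics, spectral independence, entropy factorization, finite-size criteria, graph minors, Property A

**AMS subject classifications.** 60J10, 68Q87, 05C83

## 1. Introduction

This paper asks what the shape of the graph contributes to the optimal mixing theorem of Chen, Liu and Vigoda [CLV21].

A *spin system* on an $n$-vertex graph $G=(V,E)$ is a distribution
$$\mu(\sigma)\propto\prod_{uv\in E}\psi_{uv}(\sigma_u,\sigma_v)\prod_{v\in V}\psi_v(\sigma_v),\qquad \sigma\in[q]^V,$$
with nonnegative weights. The *Glauber dynamics* repeatedly resamples the spin of a uniformly random vertex given the others. On bounded-degree graphs, [CLV21] shows that spectral independence and bounded marginals imply approximate tensorization of entropy, and hence $O(n\log n)$ mixing. The proof pins all but a small random fraction of the vertices, so that the rest falls into small components.

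This has two costs. First, the constant is exponential in the spectral independence. Even when the relaxation time is known to be at most $Cn$ under all pinnings, the resulting mixing bound is $e^{O(C)}n\log n$. Second, the hypothesis is global, although the proof ends with small pieces.

A bounded-degree planar graph falls apart after a *small* fraction of its vertices is pinned. This suggests two questions. On such graphs, is entropy really exponentially more expensive than variance? And on which graphs can the hypothesis be tested on small pieces?

We show that on minor-free graphs the loss is at most cubic, up to logarithms. We answer the second question by an exact characterization. Neither result assumes spatial mixing or subexponential growth, and both apply beyond the uniqueness threshold, as the following application illustrates.

**Theorem 1.1.** *Fix $h\ge1$, $\Delta\ge3$, and one of the following:*

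1. *the hard-core model with a fixed fugacity $0<\lambda<e^2$;*
2. *the Ising models $\mu(\sigma)\propto\exp(\sum_{uv}J_{uv}\sigma_u\sigma_v+\sum_v\phi_v\sigma_v)$ on $\{\pm1\}^V$ with $|J_{uv}|\le\beta$ and $|\phi_v|\le\phi$, where $\beta,\phi$ are fixed and $(\Delta-1)\tanh^2\beta<1$.*

*There is $g$ such that the Glauber dynamics has mixing time $O(n\log n)$ on all $K_h$-minor-free graphs of maximum degree at most $\Delta$ and girth at least $g$.*

Girth alone does not suffice. On suitable regular graphs of large girth, mixing is exponentially slow once $\lambda>\lambda_c(\Delta)\approx e/\Delta$ [MWW09, GŠV16], or once $(\Delta-1)\tanh\beta>1$ in the zero-field ferromagnet [GM07].

### 1.1. Results for General Spin Systems

A *pinning* of $\mu$ with *free set* $S$ is a conditional distribution $\pi=\mu(\cdot\mid\sigma_{V\setminus S}=\tau)$, where $\tau$ has positive probability. We regard $\pi$ as a distribution on $[q]^V$.

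As in [CLV21], every system in this paper is assumed *totally-connected*: the support of each pinning is connected under single-site changes. A system is *$b$-marginally bounded*, where $0<b\le1/2$, if every positive single-vertex probability under every pinning is at least $b$. Throughout, $\Delta\ge3$ bounds the degrees.

Write $\mathrm{Var}_U$ and $\mathrm{Ent}_U$ for variance and entropy conditional on the spins outside $U$. Put
$$\mathcal V(f)=\sum_v\pi[\mathrm{Var}_vf],\qquad \mathcal D(f)=\sum_v\pi[\mathrm{Ent}_vf].$$

**Definition 1.2.** Let $C_{\rm var}\ge1$, $C_{\rm ent}\ge1$ and $\eta\ge0$ be the least constants such that, under every pinning,
$$\mathrm{Var}f\le C_{\rm var}\mathcal V(f),\qquad \mathrm{Ent}f\le C_{\rm ent}\mathcal D(f),\qquad \mathrm{Var}\Big(\sum_va_v(\sigma_v)\Big)\le(1+\eta)\sum_v\mathrm{Var}\,a_v$$
for all $f\ge0$ and all functions $a_v$. Define $C_{\rm var}(R)$ and $\eta(R)$ in the same way, using only pinnings whose free set has diameter at most $R$ in $G$.

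The number $\eta$ is the spectral independence, that is, the largest eigenvalue of the influence matrices of [CLV21]. For $b$-marginally bounded systems,
$$1+\eta\ \le\ C_{\rm var}\ \le\ C_{\rm ent}\ \le\ \Gamma(\Delta,b,\eta),\tag{1.1}$$
where $\Gamma$ is finite and nondecreasing in $\eta$. The first inequality is from [AJKPV24], and the second is standard [CMT15]. The third is the theorem of [CLV21], in the generality of [BCC+22, GP27].

Guo and Pan [GP27] recently removed $\Delta$ from $\Gamma$, but the dependence on $\eta$ remains exponential. Thus (1.1) gives $C_{\rm ent}\le e^{O(C_{\rm var})}$. We know of no better size-independent bound, even for planar graphs.

**Theorem 1.3.** *For every $h$ there is $c_h$ such that every totally-connected, $b$-marginally bounded spin system on a $K_h$-minor-free graph of maximum degree at most $\Delta$ satisfies*
$$C_{\rm ent}\le c_h\,\frac{\Delta^5}{b^2}\,C_{\rm var}^3\,\log^4\frac{\Delta C_{\rm var}}{b}.$$

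By [CLV21, Fact 3.5], the mixing time is at most
$$\Big\lceil C_{\rm ent}\,n\Big(\log n+\log\log\tfrac1b+\log\tfrac1{2\varepsilon^2}\Big)\Big\rceil.\tag{1.2}$$
So for fixed $h,\Delta,b$, a polylogarithmic $C_{\rm var}$ gives $n\,\mathrm{polylog}\,n$ mixing, and $C_{\rm var}=n^{o(1)}$ gives $n^{1+o(1)}$ mixing.

On $\mathbb Z^d$, the passage from variance to entropy goes through strong spatial mixing [SZ92, LY93, MO94], which requires correlation decay to beat volume growth. Planar graphs can grow exponentially, and spatial mixing can fail on them while $C_{\rm var}$ is bounded. On regular trees, Martinelli, Sinclair and Weitz [MSW04] related both constants to finite-depth mixing conditions and compared them within a factor $O(\log n)$. Chen [Che24] used separators and low-diameter decompositions to factorize entropy, assuming bounded treewidth or strong spatial mixing.

The hypothesis of Theorem 1.3 can be checked locally.

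**Theorem 1.4.** *For every $h$ there is $c_h$ with the following property. If a totally-connected spin system on a $K_h$-minor-free graph of maximum degree at most $\Delta$ satisfies $R\ge c_h\Delta^2\sqrt{C_{\rm var}(R)}$ for some $R$, then $C_{\rm var}\le16\,C_{\rm var}(R)$.*

Thus, over any class of such systems, the worst value of $C_{\rm var}(R)$ is either bounded or $\Omega(R^2)$. The proof combines an argument that Anshu [Ans20] gave for lattices with a covering theorem for minor-free graphs.

*Remark 1.5.* The square root is optimal. For the zero-field Ising model on a long cycle, the spectral Dobrushin bound [Wu06] gives $C_{\rm var}(R)\le(1-\cos\frac{\pi}{R+2})^{-1}=O(R^2)$ at every temperature. Yet $C_{\rm var}\to\infty$ as the temperature tends to zero.

### 1.2. Result for General Graph Families

**Definition 1.6.** A family $\mathcal G$ of finite graphs of bounded degree has *Property A* if for every $\varepsilon>0$ there is $R$ with the following property. Every $G\in\mathcal G$ has a random vertex partition, into parts of diameter at most $R$ in $G$, that cuts each edge with probability at most $\varepsilon$.

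This is an equivalent form of Yu's notion from coarse geometry [Yu00, Ele21]. Bounded-degree minor-free families have it, and expander families do not. A system has *range $d$* on $G$ if it is a spin system on the graph $G^d$ that joins vertices at distance at most $d$. Diameters are still measured in $G$.

**Theorem 1.7.** *For a family $\mathcal G$ of finite graphs of maximum degree at most $\Delta$, the following are equivalent.*

*(a) $\mathcal G$ has Property A.*

*(b) For all $d\ge1$ and $b,\eta_0,\varepsilon>0$ there is $R$ such that every totally-connected, $b$-marginally bounded system of range $d$ on a member of $\mathcal G$ with $\eta(R)\le\eta_0$ has $\eta\le\eta_0+\varepsilon$.*

*If (a) fails, then there are $d,b$ such that, for all $R$ and $\eta_1$, some member of $\mathcal G$ carries a $b$-marginally bounded zero-field ferromagnetic Ising model of range $d$ with $\eta(R)\le1$ and $\eta>\eta_1$.*

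Sako [Sak14] showed that Property A is equivalent to the statement that norms of finite-range operators can be tested locally. That theorem suggests ours but does not imply it. Influence matrices have unbounded range, and their principal submatrices are not the influence matrices of pinned systems.

## 2. Proof Outline

For a pinning $\pi$ and $A\subseteq V$, write $f^{(A)}=\pi[f\mid\sigma_A]$ and $f^{(v)}=f^{(\{v\})}$. Let $N_r(A)$ be the set of vertices within distance $r$ of $A$.

### 2.1. Decay of Correlations and Local Spectral Gaps

A spectral gap forces correlations to decay in $L^2$. The following lemma is the argument of Gosset and Huang [GH16], stated for spin systems.

**Lemma 2.1.** *Let $\pi$ be a pinning with $\mathrm{Var}\le C\mathcal V$, where $C\ge1$. If $g$ is a function of $\sigma_A$ and $\mathrm{dist}(A,B)\ge j$, then $\mathrm{Var}\,g^{(B)}\le\rho^2\,\mathrm{Var}\,g$ for both of the following values of $\rho$:*
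$$\rho_j:=3e^{-j/\xi}\ \text{ with }\xi=3\Delta^2\sqrt C,\qquad\quad \Big(1+\frac{2m^2}{C\Delta^2}\Big)^{-1}\ \text{ with }m=\Big\lfloor\frac j{2\Delta+2}\Big\rfloor.$$

The second value lets us glue overlapping regions with no prior bound on the glued system, as in [Ans20].

**Lemma 2.2.** *Let $\pi$ have free set $S=U\cup U'$, with $\mathrm{dist}(S\setminus U,S\setminus U')\ge(2\Delta+2)m$ for an integer $m\ge1$. Suppose $\mathrm{Var}\le C'\mathcal V$ for all pinnings whose free set lies in $U$ or in $U'$, where $1\le C'\le m^2/(2\Delta^2)$. Then $\mathrm{Var}\le4C'\mathcal V$ for $\pi$.*

### 2.2. From Variance to Entropy

Spectral independence bounds $\sum_v\mathrm{Ent}f^{(v)}$ by a large multiple of $\mathrm{Ent}f$, and that multiple becomes the exponent in (1.1). We reduce the multiple to $1/2$, at the price of an additive term. An averaging induction in the style of Lu and Yau [LY93] then loses only a factor of two.

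**Lemma 2.3.** *Let $a\ge1$. If $\sum_v\mathrm{Ent}f^{(v)}\le\frac12\mathrm{Ent}f+a\,\mathcal D(f)$ for all pinnings and all $f\ge0$, then $C_{\rm ent}\le2a$.*

To verify this hypothesis, we split the bias of each spin into a part created inside a surrounding piece and a part imposed by the boundary of the piece.

The first part is controlled by *treedepth*. The treedepth of the empty graph is $0$, and that of a disconnected graph is the maximum over its components. For connected $G$ it is $\mathrm{td}(G)=1+\min_v\mathrm{td}(G-v)$.

**Lemma 2.4.** *In a $b$-marginally bounded system, every pinning with free set $S$ satisfies*
$$\mathrm{Ent}f\le\big(2+\log\tfrac1b\big)\,C_{\rm var}\,\mathrm{td}(G[S])\,\mathcal D(f).$$

For trees this is essentially the $O(\log n)$ comparison in [MSW04]. The boundary part is the main new estimate. It upgrades Lemma 2.1 to boundary distributions that may be exponentially far from equilibrium.

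**Lemma 2.5.** *Let the system be $b$-marginally bounded, and put $C=C_{\rm var}$ and $\xi=3\Delta^2\sqrt C$. Let $\pi$ be a pinning and let $g\ge0$ be a function of $\sigma_\Lambda$ with $\pi(g)=1$. For every integer $r\ge1$,*
$$\sum_{w\notin N_r(\Lambda)}\mathrm{Var}\,g^{(w)}\le(\Delta C/b)^{20}\,e^{-r/\xi}\ \mathrm{Ent}\,g.$$

A union bound over the boundary would cost a factor $\Delta^r$, which overwhelms $e^{-r/\xi}$. We reveal the boundary in random order instead, and pay only the logarithm of the volume.

### 2.3. Wrapping up

These lemmas give a comparison that holds on any graph with a suitable cover.

**Theorem 2.6.** *Consider a totally-connected, $b$-marginally bounded spin system on a graph of maximum degree at most $\Delta$. Let $U_1,\dots,U_k\subseteq V$ induce subgraphs of treedepth at most $t$. Suppose every ball of radius $r$ lies in some $U_i$, where $r$ is an integer and*
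$$r\ge63\,\Delta^2\sqrt{C_{\rm var}}\,\log(k\Delta C_{\rm var}/b).$$
*Then $C_{\rm ent}\le4k\,(2+\log\frac1b)\,b^{-2}\,C_{\rm var}^2\,t$.*

Minor-free graphs have such covers with $k=3$ and $t=O(\Delta r^2\log\Delta)$, even though the pieces can have $\Delta^{\Omega(r)}$ vertices. This yields Theorem 1.3.

### 2.4. Outline of Paper

Section 3 states the results we quote. Section 4 proves Theorem 2.6 and Lemmas 2.3–2.5. Section 5 proves Lemmas 2.1 and 2.2. Section 6 proves Theorem 1.7, and Section 7 derives the remaining theorems. Section 8 lists open problems.

## 3. Preliminaries

We use the following standard facts; see [CLV21, Sections 3 and 4] and [DSC96].

**Fact 3.1.** *Let $\pi$ be a pinning with free set $S$, and let $f\ge0$.*

1. *$\mathrm{Ent}f=\mathrm{Ent}f^{(V\setminus U)}+\pi[\mathrm{Ent}_Uf]$, and likewise for variance.*
2. *The components $F$ of $G[S]$ are independent under $\pi$. Hence $\mathrm{Ent}f\le\sum_F\pi[\mathrm{Ent}_Ff]$, and likewise for variance.*
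3. *Under any distribution, $\mathrm{Var}\sqrt f\le\mathrm{Ent}f$. If $f$ has mean one, then $\mathrm{Ent}f\le\mathrm{Var}f$.*
4. *Under a distribution whose atoms have mass at least $b$, $\mathrm{Ent}f\le(2+\log\frac1b)\mathrm{Var}\sqrt f$.*
5. *Probability vectors satisfy $\|p-p'\|_2^2\le\frac12\|p-p'\|_1^2\le D_{\rm KL}(p\,\|\,p')$.*

Since $\sum_v\mathrm{Var}f^{(v)}=\mathrm{Cov}(f,\sum_vf^{(v)})$, Cauchy–Schwarz gives
$$\sum_v\mathrm{Var}f^{(v)}\le(1+\eta)\mathrm{Var}f\le C_{\rm var}\mathrm{Var}f.\tag{3.1}$$
The entropy version is [BCC+22, Theorem 5.1], with the explicit constant from [GP27, Lemma 2.2].

**Fact 3.2.** *Every pinning of a $b$-marginally bounded system satisfies*
$$\sum_v\mathrm{Ent}f^{(v)}\le(1+\eta/b)\,\mathrm{Ent}f\le(C_{\rm var}/b)\,\mathrm{Ent}f.$$

Let $P_Uf=f^{(V\setminus U)}$ and $Q_v=I-P_{\{v\}}$. These are orthogonal projections on $L^2(\pi)$, and $Q_u$ commutes with $Q_v$ unless $u$ and $v$ are adjacent. The operator $\mathcal L=\sum_vQ_v$ has quadratic form $\mathcal V$. By total connectivity, its kernel consists of the constants.

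**Fact 3.3** (Detectability lemma [AAV16])**.** *Let $Q_1,\dots,Q_n$ be orthogonal projections, each commuting with all but at most $\Delta$ of the others. Suppose the nonzero eigenvalues of their sum are at least $\gamma$. Then every $g$ orthogonal to the kernel of the sum satisfies*
$$\Big\|\prod_i(I-Q_i)g\Big\|^2\le\frac{\|g\|^2}{1+\gamma/\Delta^2}.$$

**Fact 3.4.** *For every $h$ there is an integer $K$ such that the following hold for every $K_h$-minor-free graph $G$ of maximum degree at most $\Delta$ and every integer $s\ge1$.*

1. *There is a partition $V=V_0\cup V_1\cup V_2$ such that each component of each $G[N_s(V_i)]$ has diameter at most $Ks$ in $G$.*
2. *Every vertex set of diameter at most $s$ in $G$ induces a subgraph of treewidth at most $K\Delta s$.*

Part 1 is the theorem that minor-free graphs have Assouad–Nagata dimension at most two [Liu25, Dis23], applied at scale $2s+1$. Part 2 holds because $G$ has layered treewidth $O_h(\Delta)$ [DEM+22], and a set of diameter at most $s$ meets at most $s+1$ layers.

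## 4. Entropy Factorization via Single-Site Marginals

*Proof of Theorem 2.6.* Write $C=C_{\rm var}$. We verify the hypothesis of Lemma 2.3. Fix a pinning $\pi$ and, by homogeneity, a density $f$ with $\pi(f)=1$. Let $\nu=f\pi$.

Fix $U=U_i$, and put $\Lambda=V\setminus U$ and $g=f^{(\Lambda)}$. For every vertex $w$,
$$\mathrm{Ent}f^{(w)}\le\mathrm{Var}f^{(w)}\le2\,\mathrm{Var}\,g^{(w)}+2\,\mathrm{Var}\big(f^{(w)}-g^{(w)}\big).\tag{4.1}$$
Our assumption on $r$ gives $e^{r/\xi}\ge(k\Delta C/b)^{21}\ge4k(\Delta C/b)^{20}$. Since $\mathrm{Ent}\,g\le\mathrm{Ent}f$, Lemma 2.5 yields
$$\sum_{w:\,N_r(w)\subseteq U}\mathrm{Var}\,g^{(w)}\le\frac1{4k}\mathrm{Ent}f.\tag{4.2}$$

For the other term, draw $\tau$ from the marginal of $\nu$ on $\Lambda$. The marginals of $f\pi$ and $g\pi$ at $w$ are $\mathbb E\,\nu_w^\tau$ and $\mathbb E\,\pi_w^\tau$, respectively. Marginal boundedness, convexity and Fact 3.1(5) give
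$$\mathrm{Var}\big(f^{(w)}-g^{(w)}\big)\le\frac1b\big\|\mathbb E(\nu_w^\tau-\pi_w^\tau)\big\|_2^2\le\frac1b\,\mathbb E\,D_{\rm KL}(\nu_w^\tau\,\|\,\pi_w^\tau).$$
Sum over $w$. Applying Fact 3.2 and then Lemma 2.4 to each $\pi^\tau$, we get
$$\sum_w\mathrm{Var}\big(f^{(w)}-g^{(w)}\big)\le\frac C{b^2}\,\pi[\mathrm{Ent}_Uf]\le\frac{(2+\log\frac1b)\,C^2t}{b^2}\,\mathcal D(f).\tag{4.3}$$

Every $w$ has $N_r(w)\subseteq U_i$ for some $i$. Combining (4.1)–(4.3) and summing over $i$ therefore gives
$$\sum_w\mathrm{Ent}f^{(w)}\le\frac12\mathrm{Ent}f+\frac{2k(2+\log\frac1b)\,C^2t}{b^2}\,\mathcal D(f).$$
Lemma 2.3 completes the proof. ∎

### 4.1. Proof of Technical Lemmas

*Proof of Lemma 2.3.* We use induction on the size $m$ of the free set $S$. The case $m=0$ is trivial. For $v\in S$, Fact 3.1(1) and the induction hypothesis give
$$\mathrm{Ent}f\le\mathrm{Ent}f^{(v)}+2a\sum_{u\in S\setminus\{v\}}\pi[\mathrm{Ent}_uf].$$
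Summing over $v\in S$,
$$m\,\mathrm{Ent}f\le\tfrac12\mathrm{Ent}f+a\,\mathcal D(f)+2a(m-1)\,\mathcal D(f).$$
Rearrange and divide by $m-\frac12$. ∎

*Proof of Lemma 2.4.* We use induction on $|S|$. By Fact 3.1(2), we may assume that $G[S]$ is connected. Choose a vertex $v$ whose deletion lowers the treedepth.

Jensen's inequality gives $\pi(\sqrt{f^{(v)}})\ge\pi(\sqrt f)$, so $\mathrm{Var}\sqrt{f^{(v)}}\le\mathrm{Var}\sqrt f$. With $c=2+\log\frac1b$, Fact 3.1(3,4) gives
$$\mathrm{Ent}f^{(v)}\le c\,\mathrm{Var}\sqrt f\le c\,C_{\rm var}\mathcal V(\sqrt f)\le c\,C_{\rm var}\mathcal D(f).$$
By induction, $\pi[\mathrm{Ent}_{S\setminus\{v\}}f]\le c\,C_{\rm var}(\mathrm{td}(G[S])-1)\mathcal D(f)$. Add the two bounds. ∎

*Proof of Lemma 2.5.* Let $W=V\setminus N_r(\Lambda)$ and $\nu=g\pi$. Define
$$\chi=\sum_{w\in W}\mathrm{Var}\,g^{(w)},\qquad a_w=g^{(w)}-1,\qquad \ell=\sum_{w\in W}a_w.$$
Then $\pi(\ell)=0$ and $\nu(\ell)=\chi$. Marginal boundedness gives $\sum_w\|a_w\|_\infty^2\le\chi/b$.

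*Step 1: revealing the boundary.* Draw $X\sim\nu$. Independently, give each $v\in\Lambda$ an exponential time $T_v$ of mean one, all independent, and reveal $X_v$ at time $T_v$. Let $\pi_t$ and $\nu_t$ be $\pi$ and $\nu$ conditioned on the values revealed strictly before time $t$. Let $S_t=\{v\in\Lambda:T_v\ge t\}$, and put
$$z_v(t)=\mathrm{Var}_{\pi_t}\big(\pi_t[\ell\mid\sigma_v]\big).$$

Since $g$ depends only on $\sigma_\Lambda$, we have $\nu_\infty=\pi_\infty$. Hence $\chi=\mathbb E[\pi_\infty(\ell)-\pi_0(\ell)]$.

Condition on the times and on the values revealed before $t=T_v$. The expected jump of $\pi_t(\ell)$ when $v$ is revealed is
$$\sum_i\big(\nu_{t,v}(i)-\pi_{t,v}(i)\big)\,\pi_t[\ell\mid\sigma_v=i]\ \le\ \sqrt{b^{-1}D_{\rm KL}(\nu_{t,v}\,\|\,\pi_{t,v})\;z_v(t)}.$$
Here we used Cauchy–Schwarz, marginal boundedness and Fact 3.1(5). By the chain rule, the expected divergences sum to $\mathrm{Ent}\,g$. A second application of Cauchy–Schwarz gives
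$$\chi^2\le\frac Zb\,\mathrm{Ent}\,g,\qquad\text{where }Z=\sum_{v\in\Lambda}\mathbb E\,z_v(T_v)=\int_0^\infty\mathbb E\sum_{v\in S_t}z_v(t)\,dt.\tag{4.4}$$
The last equality holds because the density of $T_v$ at $t$ equals $\mathbb P(T_v\ge t)$.

*Step 2: a bound that does not depend on the revealed values.* Fix $t$ and work under the pinning $\pi_t$. Let
$$W_j=\{w\in W:\mathrm{dist}(w,S_t)=j\},\qquad \ell_j=\sum_{w\in W_j}a_w.$$
Only $j>r$ occurs. Vertices at infinite distance from $S_t$ are independent of it and contribute nothing. By Lemma 2.1 and $1+\eta\le C$,
$$\mathrm{Var}\,\ell_j^{(S_t)}\le\rho_j^2\,\mathrm{Var}\,\ell_j\le C\rho_j^2\sum_{w\in W_j}\|a_w\|_\infty^2.$$
Apply (3.1) to $\ell^{(S_t)}$, and then use the triangle inequality and Cauchy–Schwarz:
$$\sum_{v\in S_t}z_v(t)\le C\,\mathrm{Var}\,\ell^{(S_t)}\le C^2\Big(\sum_{j>r}\rho_j\Big)\sum_{j>r}\rho_j\sum_{w\in W_j}\|a_w\|_\infty^2.\tag{4.5}$$

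*Step 3: integrating over time.* A vertex $w$ can lie in $W_j$ only while some vertex of $\Lambda\cap N_j(w)$ is unrevealed. This set has at most $\Delta^{j+1}$ vertices. The expected maximum of their times is therefore at most $1+(j+1)\log\Delta\le3j\log\Delta$.

Put $s=3\log\Delta\sum_{j>r}j\rho_j$. Integrating (4.5) gives $Z\le C^2s^2\chi/b$. By (4.4),
$$\chi\le(Cs/b)^2\,\mathrm{Ent}\,g.$$
Finally, $je^{-j/(2\xi)}\le\xi$ and $\sum_{j>r}e^{-j/(2\xi)}\le2\xi e^{-r/(2\xi)}$. Hence
$$s\le18\,\xi^2(\log\Delta)\,e^{-r/(2\xi)}\le\Delta^{10}C\,e^{-r/(2\xi)},$$
and the lemma follows. ∎

## 5. Global Spectral Gap via Local Spectral Gaps

*Proof of Lemma 2.1.* Partition $V$ into independent sets $I_0,\dots,I_\Delta$. Let $\Pi=P_{I_0}\cdots P_{I_\Delta}$ and $M=\Pi^*\Pi$, and put $\kappa=1/(C\Delta^2)$. Each $P_{I_i}$ is the product of the commuting projections $I-Q_v$ over $v\in I_i$. By Fact 3.3, the spectrum of $M$ on mean-zero functions lies in $[0,1/(1+\kappa)]$.

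Assume $\pi(g)=0$, and let $g'=g^{(B)}$. When $P_{I_i}$ acts on a function of $\sigma_{A'}$, only the factors with $v\in A'$ matter, and the result is a function of the spins in $N_1(A')$. So for $k\le m$, the function $M^kg$ is obtained from $g$ by projections $P_{\{v\}}$ with $\mathrm{dist}(v,A)<j$. These projections fix $g'$, and so $\langle g',M^kg\rangle=\langle g',g\rangle$.

It follows that $\|g'\|^2=\langle g',p(M)g\rangle$ for every polynomial $p$ of degree at most $m$ with $p(1)=1$. Let $T_m$ be the Chebyshev polynomial, and take
$$p(x)=\frac{T_m(2(1+\kappa)x-1)}{T_m(1+2\kappa)}.$$
This gives $\|g'\|\le\|g\|/T_m(1+2\kappa)$. Now
$$T_m(1+2\kappa)\ge1+2m^2\kappa,\qquad T_m(1+2\kappa)\ge\tfrac12(1+2\sqrt\kappa)^m\ge\tfrac12e^{m\sqrt\kappa}.$$
The first bound gives the second value of $\rho$. The second gives $\rho_j$, because $m\ge j/(3\Delta)-1$, $\sqrt\kappa\le1/3$ and $2e^{1/3}<3$. ∎

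*Proof of Lemma 2.2.* Let $C\ge1$ be the least constant with $\mathrm{Var}\le C\mathcal V$ for $\pi$. It is finite by total connectivity.

On mean-zero functions, Lemma 2.1 gives $\|P_UP_{U'}\|\le\rho=(1+2m^2/(C\Delta^2))^{-1}$. Any two orthogonal projections satisfy $\|P+P'\|\le1+\|PP'\|$. Therefore
$$(1-\rho)\mathrm{Var}f\le\pi[\mathrm{Var}_Uf]+\pi[\mathrm{Var}_{U'}f]\le2C'\mathcal V(f).$$
Thus
$$C\le\frac{2C'}{1-\rho}=2C'+\frac{C'\Delta^2}{m^2}\,C\le2C'+\frac C2,$$
so $C\le4C'$. ∎

## 6. Locality of Spectral Independence and Property A

This section proves Theorem 1.7. For a range $d$, put $D=\Delta^{d+1}$. This bounds the size of a ball of radius $d$, and hence the degrees of $G^d$.

### 6.1. Property A Implies Locality

Let $\Gamma=\Gamma(D,b,\eta_0)$ and $C=2\Gamma$. Define $\rho_s$ as in Lemma 2.1, with degree $D$. Choose $s\ge1$ with $2C\rho_s^2\le\varepsilon/2$, and put
$$\delta=\min\{1/(2\Gamma D),\ \varepsilon/(4C)\}.$$
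By Property A and a union bound, there is $R$ such that every $G\in\mathcal G$ has a random partition into parts of diameter at most $R$ that cuts each radius-$s$ ball of $G^d$ with probability at most $\delta$.

Suppose $\eta(R)\le\eta_0$. Each pinning is itself a spin system on its free set, so (1.1) gives $C_{\rm var}(R)\le\Gamma$. Fix any pinning $\pi$.

We first bound its spectral gap by Knabe's method of squaring the generator [Kna88]. See [CL26, GZ26] for recent uses of this idea for the Glauber dynamics.

For a part $F$, the nonzero eigenvalues of $\mathcal L_F=\sum_{v\in F}Q_v$ are at least $1/\Gamma$, so $\mathcal L_F^2\succeq\mathcal L_F/\Gamma$. The operator $Q_uQ_v+Q_vQ_u$ is positive semidefinite when $u,v$ are nonadjacent in $G^d$, and it is always at least $-(Q_u+Q_v)$. Hence
$$\mathcal L^2\succeq\sum_F\mathcal L_F^2-\sum_{uv\in E(G^d)\text{ cut}}(Q_u+Q_v).$$
Averaging over the partition gives $\mathcal L^2\succeq(1/\Gamma-\delta D)\mathcal L\succeq\mathcal L/C$. Thus $C_{\rm var}\le C$.

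Now let $\ell=\sum_wa_w(\sigma_w)$ with $\sum_w\mathrm{Var}\,a_w=1$. Let $\Lambda$ be the set of vertices with a $G^d$-neighbor in another part. Given $\sigma_\Lambda$, the parts are independent, so
$$\pi[\mathrm{Var}_{V\setminus\Lambda}\ell]\le1+\eta_0.$$
Call $w$ *near* if its $G^d$-distance to $\Lambda$ is less than $s$. This has probability at most $\delta$. Split $\ell$ into its near and far terms. Then $1+\eta\le C$ and Lemma 2.1 give
$$\mathrm{Var}\,\ell^{(\Lambda)}\le2C\sum_{w\text{ near}}\mathrm{Var}\,a_w+2C\rho_s^2.$$
The right side has expectation at most $\varepsilon$. By Fact 3.1(1), $\mathrm{Var}\,\ell\le1+\eta_0+\varepsilon$, which proves (b). ∎

### 6.2. Locality Implies Property A

We need the following theorem of Elek [Ele21]; see also [RWŽ23]. We recall a short proof that matches Definition 1.6.

**Lemma 6.1.** *If $\mathcal G$ lacks Property A, then there is $\delta\in(0,1]$ with the following property. For every $k$, some member of $\mathcal G$ has a nonempty subgraph $H$ in which at least $\delta|F|$ edges leave every vertex set $F$ with $|F|\le k$.*

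*Proof.* Suppose not. For each $\delta$, repeatedly remove small sets with few leaving edges. This splits any subgraph into components of size at most $k(\delta)$, after deleting at most a $2\delta$ fraction of its edges.

Fix an integer $m\ge2$, put $L=2\Delta m$, and take positive edge weights $w_e$ of total one on some $G\in\mathcal G$. Give $e$ the level $\lfloor\log_Lw_e\rfloor$, and delete the lightest residue class of levels modulo $m$. The other edges form bands. Weight ratios are at most $L^m$ within a band and at least $L$ between bands.

Next delete every edge that touches an edge of a heavier band. This costs at most $2\Delta/L=1/m$ and makes the bands vertex-disjoint. Finally, split each band using $\delta=1/(2mL^m)$.

The deleted weight is at most $3/m$ in all, and the components have size at most $k(\delta)$. By the minimax theorem, some random partition into connected sets of this size cuts each edge with probability at most $3/m$. This is Property A, a contradiction. ∎

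Suppose (a) fails, and fix $R$ and $\eta_1$. We prove the last assertion of Theorem 1.7, which shows that (b) fails.

*The model.* Take $\delta$ from Lemma 6.1, and put $\theta=1-\delta^2/(4\Delta^2)$. Choose $d$ so large that $\beta=\theta^{-d}/2$ satisfies
$$\beta\ge1,\qquad e^\beta\ge5eD.$$
This is possible because $\beta$ grows exponentially in $d$, while $\log D$ grows linearly. Put $b=1/(1+e^{2\beta})$. None of these choices depends on $R$ or $\eta_1$.

Take $H$ from Lemma 6.1, for a large $k$ to be chosen last. Let $L_H$ be its Laplacian and let $W=I-L_H/(2\Delta)$. This matrix is symmetric, stochastic and positive semidefinite. On $\{\pm1\}^{V(H)}$, define
$$\mu(\sigma)\propto\exp\big(\tfrac\beta2\langle\sigma,W^d\sigma\rangle\big).$$
Give the other vertices of $G$ independent uniform spins, which play no further role. The system has range $d$ and is $b$-marginally bounded.

*Small sets.* If $x$ is supported on at most $k$ vertices, Cheeger's inequality gives $\langle x,L_Hx\rangle\ge\frac{\delta^2}{2\Delta}\|x\|^2$. So principal submatrices of $W$ of order at most $k$ have norm at most $\theta$. A walk of length $d$ from a set $F$ stays in a set of size at most $D|F|$. Therefore
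$$0\preceq(W^d)_{F,F}\preceq\theta^dI\qquad\text{whenever }|F|\le k/D.\tag{6.1}$$

Eldan, Koehler and Zeitouni [EKZ22] proved that a distribution proportional to $\exp(\frac12\langle\sigma,J\sigma\rangle+\langle\phi,\sigma\rangle)$, with $0\preceq J\prec I$, satisfies $(1-\|J\|)\mathrm{Var}\le\mathcal V$. If $k\ge D\Delta^{R+1}$, then by (6.1) this applies with $\|J\|\le1/2$ to every free set of diameter at most $R$. Hence $\eta(R)\le1$.

*Plus boundaries.* Let $v\in B\subseteq V(H)$ with $|B|\le k/D$. Let $\mu_B^+$ be the pinning with all spins outside $B$ equal to $+1$. We use a Peierls argument.

Suppose $F$ is the component of minus spins in $H^d$ that contains $v$. By (6.1), flipping $F$ multiplies the weight of the configuration by
$$\exp\big(2\beta(|F|-\langle1_F,W^d1_F\rangle)\big)\ge e^{\beta|F|}.$$
At most $(eD)^s$ connected sets of size $s$ contain $v$. So $\mu_B^+(\sigma_v=-1)\le\sum_{s\ge1}5^{-s}=1/4$, that is,
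$$\mu_B^+(\sigma_v)\ge1/2.\tag{6.2}$$

*The whole system.* Suppose that $\eta\le\eta_1$. Let $\Gamma=\Gamma(D,b,\eta_1)$, and choose an integer $t\ge1$ with
$$(1+\eta_1/b)\,e^{-t/\Gamma}\log(1/b)<1/32.$$
Let $n=|V(H)|$, and let $\nu$ be the law of the Glauber dynamics after $tn$ steps from the all-plus state. Each step contracts relative entropy by a factor $1-1/(\Gamma n)$ [CLV21, Fact 3.5]. The initial relative entropy is at most $n\log(1/b)$. Fact 3.2 therefore gives
$$\sum_vD_{\rm KL}(\nu_v\,\|\,\mu_v)<n/32.\tag{6.3}$$

Put $m=\lceil8eDt\rceil$, and now choose $k\ge\max\{D^{m+2},D\Delta^{R+1}\}$. For a vertex $v$, let $B$ be its ball of radius $m$ in $H^d$, so that $|B|\le k/D$. Couple the dynamics with a copy that ignores all updates outside $B$. By monotonicity and (6.2), the spin at $v$ in that copy has mean at least $1/2$ at all times.

The two copies can disagree at $v$ only if the vertices of some walk from outside $B$ to $v$ are updated in order. Considering the last $m$ steps of the walk, this has probability at most
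$$D^m\binom{tn}{m}n^{-m}\le(eDt/m)^m\le1/8.$$
So $\nu(\sigma_v)\ge1/4$, whereas $\mu(\sigma_v)=0$ by symmetry. Pinsker's inequality gives $D_{\rm KL}(\nu_v\|\mu_v)\ge1/32$ for every $v$, which contradicts (6.3). Hence $\eta>\eta_1$. ∎

## 7. Proofs of Main Results

*Proof of Theorem 1.3.* Let $C=C_{\rm var}$ and $r=\lceil63\Delta^2\sqrt C\log(3\Delta C/b)\rceil$. Apply Fact 3.4(1) with $s=r$, and put $U_i=N_r(V_i)$. Every ball of radius $r$ lies in one of these three sets.

Each component of $G[U_i]$ has diameter at most $Kr$ in $G$. It therefore has at most $\Delta^{Kr+1}$ vertices, and treewidth at most $K^2\Delta r$ by Fact 3.4(2). Repeated removal of balanced separators shows that an $N$-vertex graph of treewidth $w$ has treedepth at most $(w+1)(1+\log_2N)$. Hence
$$\mathrm{td}(G[U_i])=O_h(\Delta r^2\log\Delta)=O_h\big(\Delta^5C\log^3(\Delta C/b)\big).$$
Apply Theorem 2.6 with $k=3$. ∎

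*Proof of Theorem 1.4.* Put $C_0=C_{\rm var}(R)$, $m=\lceil\Delta\sqrt{8C_0}\rceil$ and $j=(2\Delta+2)m$. Then $j\le12\Delta^2\sqrt{C_0}$. Apply Fact 3.4(1) with $s=2j$, and let $U_i=N_{2j}(V_i)$.

With $c_h=24K$, the components of each $G[U_i]$ have diameter at most $R$. By Fact 3.1(2), every pinning whose free set lies in one $U_i$ has variance constant at most $C_0$.

First consider a free set $S\subseteq Y:=N_j(V_0\cup V_1)$. A vertex of $S\setminus U_1$ lies in $N_j(V_0)$, so its distance to $S\setminus U_0$ exceeds $j$. Lemma 2.2, applied to $S\cap U_0$ and $S\cap U_1$, gives the constant $4C_0$.

Now let $S$ be arbitrary. A vertex of $S\setminus U_2$ lies in $V_0\cup V_1$, so its distance to $S\setminus Y$ exceeds $j$. Since $4C_0\le m^2/(2\Delta^2)$, Lemma 2.2 applies to $S\cap Y$ and $S\cap U_2$, and gives the constant $16C_0$. ∎

*Proof of Theorem 1.1.* Both models are totally-connected and $b$-marginally bounded, with $b$ depending only on the fixed parameters. We first bound their spectral independence on forests by a constant $\eta_0$.

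For the hard-core model with $\lambda<e^2$, this is a theorem of Chen, Yang, Yin and Zhang [CYYZ25]. Pinnings only pass to induced subforests.

For the Ising model, put $\vartheta=\tanh\beta$. In a forest with arbitrary fields, the regression coefficient of a spin on an adjacent spin has absolute value at most
$$\sup_x\tfrac12\big(\tanh(x+\beta)-\tanh(x-\beta)\big)=\vartheta.$$
So adjacent spins have correlation at most $\vartheta$ in absolute value. Correlations of binary spins multiply along paths.

Root each tree at a leaf, and let $T$ be the parent-to-child adjacency matrix, so that $\|T\|\le\sqrt{\Delta-1}$. The correlation matrix is bounded entrywise, in absolute value, by $\sum_{i,j\ge0}\vartheta^{i+j}(T^\top)^iT^j$. We may therefore take $1+\eta_0=(1-\vartheta\sqrt{\Delta-1})^{-2}$.

Now let $\Gamma=\Gamma(\Delta,b,\eta_0)$ and $R=\lceil c_h\Delta^2\sqrt\Gamma\rceil$, with $c_h$ from Theorem 1.4. Put $g=2R+2$. Every set of diameter at most $R$ induces a forest, so $C_{\rm var}(R)\le\Gamma$ by (1.1). Theorem 1.4 bounds $C_{\rm var}$, Theorem 1.3 bounds $C_{\rm ent}$, and (1.2) gives the mixing time. ∎

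## 8. Open Problems

- For fixed $\Delta$ and $b$, is $C_{\rm ent}$ polynomial in $C_{\rm var}$ on all graphs? We have not proved this. Lemmas 2.3 and 2.5 hold on expanders, but expanders have no useful cover for Theorem 2.6.
- What is the best exponent in Theorem 1.3? For fixed treewidth, degree and $b$, the same proof gives $\widetilde O(C_{\rm var}^{5/2})$.
- Does Theorem 1.7 remain true for nearest-neighbor systems alone? Our converse uses a range that depends on the family.
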